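# How Many Variables Does It Take to Smooth an Affine Alignment Objective?

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian smoothing of the objective is a known remedy for poor local optima in image alignment. For affine alignment of signals on $\mathbb R^n$, the smoothed objective is an average over perturbations of all $n(n+1)$ parameters. We ask how many of them are needed. To this end, we consider every probability distribution of perturbations that gives exactly the same smoothed objective for all pairs of signals.

We show that the least Hausdorff dimension of such a distribution is $n+1$, for every $n$. If the perturbation must be a $C^1$ function of $d$ variables with a measurable probability density, then the least $d$ is $n+1$ for $n=1,3,7$ and $n+2$ for every other $n$. For images and volumes the optimum has a closed form, with four Gaussian variables in place of six and twelve. For general $n$ we use a fractal distribution built from a division algebra over the rationals. That construction proves existence and is not a numerical scheme.

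## 1 Introduction

Direct alignment of two signals is a nonconvex task, and it is often approached by optimizing a sequence of smoothed objectives. Each of these is an integral over the space of transformations. That space is large, so the integral appears to be high dimensional. In this paper we determine how low its dimension can be made for the affine model.

### 1.1 Smoothing the Alignment Objective

Mobahi [1] and Mobahi, Zitnick and Ma [2] proposed convolving the alignment objective with an isotropic Gaussian in parameter space. To avoid the cost of this convolution, they rewrote it as a spatially varying blur of one signal, called a **transformation kernel**. For the affine model, the blur at the point $x$ is Gaussian with variance $\sigma^2(1+\|x\|^2)$. The earlier geometric blur of Berg and Malik [3] also passes from an average over warps to a blur. Mobahi and Soatto [4] considered smoothing only some of the parameters, as an approximation to smoothing all of them.

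These works go from a distribution of warps to a kernel. We fix the affine kernel and look for the smallest distribution that produces it.

### 1.2 Measures with Prescribed Projections

The kernel prescribes the one-dimensional projections of the distribution along rank-one matrices. Projections along an algebraic hypersurface need not determine a measure [5]. The relevant differential operators in our case are those of John [6]. Fractal measures with prescribed projections also appear in multistochastic transport [7], where the projections are finite in number. Here a continuum of projections must be matched exactly, and non-uniqueness alone does not tell how small a positive solution can be.

### 1.3 Bilinear Maps and Division Algebras

A bilinear map $B:\mathbb R^r\times\mathbb R^s\to\mathbb R^d$ is **normed** if $\|B(\xi,v)\|=\|\xi\|\|v\|$. It is **nonsingular** if $B(\xi,v)\ne0$ for all nonzero $\xi,v$. The least possible $d$ is denoted by $r*s$ in the first case and by $r\#s$ in the second [8]. We use two classical theorems.

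- **Adams** [9]. Write $m=2^{4a+b}c$ with $c$ odd and $0\le b\le3$. If a nonsingular map $\mathbb R^r\times\mathbb R^m\to\mathbb R^m$ exists, then $r\le\rho(m)\triangleq8a+2^b$.
- **Hopf** [10]. If a nonsingular map $\mathbb R^r\times\mathbb R^s\to\mathbb R^d$ exists, then $\binom dk$ is even for $d-s<k<r$.

Such obstructions make real division algebras rare. Over the rationals, division algebras exist in every degree. Space-time coding exploits this to build matrix lattices with determinants bounded away from zero [11, 12]. The commutative version of the idea underlies Frolov's cubature [13]. We borrow these lattices and combine them with Riesz products [14].

### 1.4 Contributions

We call a distribution of perturbations an *exact smoother* if it reproduces the Gaussian smoothed objective for all signals. The table gives its least dimension in four senses.

| $n$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | General $n$ |
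|---|---|---|---|---|---|---|---|---|---|
| Convolution in [1] | 2 | 6 | 12 | 20 | 30 | 42 | 56 | 72 | $n(n+1)$ |
| One subspace (Proposition 2) | 2 | 4 | 4 | 8 | 8 | 8 | 8 | 16 | $n*(n+1)$ |
| Countably many affine subspaces (Proposition 8) | 2 | 4 | 4 | 8 | 8 | 8 | 8 | 16 | $n\#(n+1)$ |
| Variables of a $C^1$ family (Theorem 11) | 2 | 4 | 4 | 6 | 7 | 8 | 8 | 10 | $n+1$ if $n=1,3,7$, else $n+2$ |
| Hausdorff dimension (Theorem 7) | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | $n+1$ |

The two propositions identify the flat versions of the question with classical problems, to which we add no new bounds. The two theorems are the main results, and they hold in every dimension. To our knowledge, neither the question nor these answers have appeared before.

The kernel of [1] is itself an $n$-dimensional integral. This does not conflict with our lower bounds, because that integral acts on the signal separately at each point. An exact smoother uses only values of the objective.

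## 2 Exact Smoothers

This section defines exact smoothers and describes the linear ones. Statements in Sections 2–4 are followed by short sketches. Complete proofs are given in Section 5.

### 2.1 Assumptions and Notations

Let $n\ge1$, $m\triangleq n+1$ and $\Theta\triangleq\mathbb R^{n\times m}$. We write $\theta=[A\ \ b]\in\Theta$ and $\tilde x\triangleq(x,1)$, so that $\theta\tilde x=Ax+b$. For Schwartz signals $f_1,f_2$ on $\mathbb R^n$, the objective of [1] and its smoothed version are

$$h(\theta)\triangleq\int f_1(\theta\tilde x)f_2(x)\,dx,\qquad z(\theta,\sigma)\triangleq\int h(\theta+\sigma M)\,d\gamma(M).$$

Here $\gamma$ is the standard Gaussian measure on the matrix space at hand. Matrices have the Frobenius inner product and norm, and singular values $s_1\ge s_2\ge\cdots$. The Fourier transform is $\hat\mu(Z)\triangleq\int e^{-i\langle Z,M\rangle}d\mu(M)$. We identify an integrable function with the measure that has it as density. For finite complex measures, we write

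$$\mu\simeq\mu'\quad\text{if}\quad\hat\mu(Z)=\hat\mu'(Z)\ \text{ whenever }\operatorname{rank}Z\le1 .$$

A Borel set **carries** a measure if its complement is null. Such a set need not be closed. The Hausdorff dimension of a measure is the infimum of the Hausdorff dimensions of the sets that carry it. The upper box dimension of a bounded set is $\limsup_{r\to0}\log\mathcal C(r)/\log(1/r)$, where $\mathcal C(r)$ is the least number of balls of radius $r$ that cover it.

### 2.2 Definitions

**Definition** A Borel probability measure $\mu$ on $\Theta$ is an **exact smoother** if, for all $f_1,f_2,\theta$ and $\sigma>0$,

$$z(\theta,\sigma)=\int h(\theta+\sigma M)\,d\mu(M).\tag{2.1}$$

**Definition** The measure $\mu$ **uses $d$ variables** if it is the image of $w(u)\,du$ under a $C^1$ map $\Phi:\mathbb R^d\to\Theta$, where $w$ is a measurable probability density. In that case (2.1) becomes

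$$z(\theta,\sigma)=\int_{\mathbb R^d}h\big(\theta+\sigma\Phi(u)\big)\,w(u)\,du .$$

Some regularity of $\Phi$ is necessary, since space-filling curves would otherwise allow $d=1$.

### 2.3 Basic Properties

**Proposition 1 (Characterization)** *Let $M$ be a random matrix in $\Theta$ with law $\mu$. The following are equivalent.*

1. *$\mu$ is an exact smoother.*
2. *$Mv\sim\mathcal N(0,\|v\|^2I_n)$ for all $v\in\mathbb R^m$.*
3. *$M^T\xi\sim\mathcal N(0,\|\xi\|^2I_m)$ for all $\xi\in\mathbb R^n$.*
4. *$\mu\simeq\gamma$.*

*The equivalence persists if (2.1) is required only for $f_2$ supported in a fixed nonempty open set.*

**Proof Sketch** Each point $x$ sees only the law of $M\tilde x$. Conditions 2–4 all prescribe the laws of the scalars $\xi^TMv$. □

**Example (Volumes)** Let $n=3$, and let $(u_0,u)\in\mathbb R\times\mathbb R^3$ be standard Gaussian. Write $[u]_\times$ for the matrix of $x\mapsto u\times x$. Then

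$$z(A,b,\sigma)=\mathbb E\;h\big(A+\sigma(u_0I+[u]_\times),\ b+\sigma u\big).\tag{2.2}$$

Indeed, the perturbation sends $(x,t)\in\mathbb R^4$ to $u_0x+u\times x+tu$. This is the vector part of the quaternion product $(u_0+u)(t+x)$. Multiplication by a unit quaternion is orthogonal, so condition 2 holds. The twelve-dimensional convolution is therefore a four-dimensional one.

Condition 2 also gives (2.2) when $f_1$ is a polynomial. If its degree is below $2p$, then $p^4$ Gauss–Hermite nodes compute $z$ exactly, against $p^{12}$ for the product rule on $\Theta$.

**Example (Images)** Setting $x_3=0$ and dropping the third output gives, for $n=2$,

$$M=\begin{pmatrix}u_0&-u_3&u_1\\u_3&u_0&u_2\end{pmatrix}.$$

Thus smoothing along the four similarity directions equals smoothing along all six affine directions.

**Proposition 2 (One Subspace)** *The least dimension of a linear subspace that carries an exact smoother is $n*(n+1)$. A Gaussian measure attains it.*

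**Proof Sketch** A factorization of the covariance of $M$ is the same thing as a normed bilinear map. □

## 3 The Least Dimension

**Main Result (Theorem 7)** *For every $n$, the least Hausdorff dimension of an exact smoother is $n+1$.*

The lower bound is immediate from Proposition 1. For the upper bound, we first show that oscillations at frequencies far from the rank-one matrices are nearly invisible to $\simeq$. We then build a very concentrated positive measure using only such frequencies. In the next two lemmas, $W\triangleq\mathbb R^{r\times m}$ with $r\ge2$.

**Lemma 3 (Removal of a Wave)** *Let $\psi\in C_c^\infty(W)$ and let $J\ge1$ be an integer. There is a constant $C$ such that, for every $K\in W$ with $s_2(K)\ge1$, some smooth $E_K$ supported in $\operatorname{supp}\psi$ satisfies*

$$E_K\simeq\psi\,e^{i\langle K,\cdot\rangle},\qquad\|E_K\|_\infty\le C\,s_2(K)^{-J}.$$

**Proof Sketch** A suitable $2\times2$ minor is large at $K$ and vanishes on rank-one matrices. We use it as a differential operator. □

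**Definition** A locally finite positive Borel measure $\nu$ on $W$ is **admissible** if, for all $\psi\in C_c^\infty(W)$,

$$\int\psi\,d\nu=\int\psi\,dM+\sum_\iota c_\iota\int\psi\,e^{i\langle K_\iota,M\rangle}dM,\tag{3.1}$$

where the countable family $(c_\iota,K_\iota)$ satisfies $s_2(K_\iota)\ge1$ and $\sum_\iota|c_\iota|\,s_2(K_\iota)^{-J}<\infty$ for some integer $J\ge1$.

**Lemma 4 (Exhaustion)** *If $\nu$ is admissible, there is a probability measure $\mu\simeq\gamma$ on $W$ that is a countable sum of dilates of $\nu$, each multiplied by a nonnegative function in $C_c^\infty(W)$.*

**Proof Sketch** We replace half of the remaining mass by a finely scaled copy of $\nu$. The positive remainder absorbs the error from Lemma 3, and we repeat. □

The next lemma is the standard cyclic algebra construction (compare [11, 12]), carried out over a totally real field. Let $N\triangleq m^2$.

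**Lemma 5 (Lattice of Invertible Matrices)** *There is a basis $B_1,\dots,B_N$ of $\mathbb R^{m\times m}$ such that every nonzero integer combination $K$ of its elements has $|\det K|\ge1$.*

**Lemma 6 (Riesz Product)** *There is an admissible measure on $\mathbb R^{m\times m}$ carried by countably many compact sets of upper box dimension at most $m$.*

**Proof Sketch** A nonzero lattice matrix of norm about $L^{m-1}$ or less has $s_2\gtrsim1/L$. After dilation by $L$, these frequencies stay away from the rank-one matrices. They allow mass in a unit cell to be concentrated on about $L^{m^2}$ cells of size $L^{-m}$. Iterating gives dimension $m^2/m$. □

**Theorem 7** *Every set that carries an exact smoother has Hausdorff dimension at least $n+1$. Some exact smoother is carried by countably many compact sets of upper box dimension at most $n+1$.*

Lemma 4 also settles the piecewise flat case.

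**Proposition 8 (Countably Many Subspaces)** *The least $d$ such that countably many affine subspaces of dimension at most $d$ carry an exact smoother is $n\#(n+1)$, which is at most $2n$. It is attained by a countable sum of smooth densities on such subspaces.*

**Proof Sketch** Nonsingular bilinear maps correspond to subspaces that are orthogonal to no rank-one matrix. A periodic family of translates of such a subspace carries an admissible measure. □

**Example** Let $n$ be a power of two. Since $\binom{2n-1}{n-1}$ is odd, Hopf's theorem gives $n\#(n+1)=2n$. Flat pieces then need almost twice the dimension of the smoother in Theorem 7.

This example, monotonicity in $n$ and the inequality $r\#s\le r*s$ give the lower bounds in the two flat rows of the table. The upper bounds come from restricting complex, quaternion and octonion multiplication, and from $8*9\le8*8+8*1=16$.

## 4 The Least Number of Variables

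**Main Result (Theorem 11)** *An exact smoother can always use $n+2$ variables. It can use $n+1$ exactly when $n\in\{1,3,7\}$, and it can never use fewer.*

**Example** For planar images there is an exact smoother of Hausdorff dimension three. Nevertheless, no exact smoother uses three variables. Both formulas in Section 2.3 are optimal, even among nonlinear families with non-Gaussian weights.

**Lemma 9 (Obstruction)** *Suppose an exact smoother is the image of a probability density on $\mathbb R^d$ under a map that is differentiable almost everywhere. Then $d\ge n+1$, and equality forces $n\in\{1,3,7\}$.*

**Proof Sketch** Each $M^T\xi$ with $\xi\ne0$ has a bounded density on $\mathbb R^{n+1}$. When $d=n+1$, this makes the derivative at a typical point a nonsingular bilinear map. □

Compact sets of upper box dimension below $d$ can be covered by Lipschitz images of $\mathbb R^d$, by work of Balka and Keleti [15]; see also Badger and Schul [16]. We need a variant that transports a density and is $C^1$. As in Kaufman's example [17], the derivative will vanish where the mass lies.

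**Lemma 10 (Parametrization)** *Let $\mu$ be a Borel probability measure on $\mathbb R^D$ carried by countably many compact sets of upper box dimension at most $d-1$. Then $\mu$ is the image of a measurable probability density on $\mathbb R^d$ under a $C^1$ map.*

**Proof Sketch** We encode the dyadic cubes charged by $\mu$ in the binary digits of $d$ variables. The spare dimension gives a Hölder exponent above one on large sets, and Whitney's extension theorem applies. □

**Theorem 11** *The least number of variables used by an exact smoother is*

$$d(n)=\begin{cases}n+1,&n\in\{1,3,7\},\\ n+2,&\text{otherwise.}\end{cases}$$

*The value is unchanged if $\Phi$ need only be differentiable almost everywhere. For $n\in\{1,2,3,6,7\}$, it is attained with $\Phi$ linear and $w$ Gaussian.*

## 5 Proofs

### 5.1 Basic Properties

**Proof of Proposition 1** We have $\langle\xi v^T,M\rangle=\xi^T(Mv)=v^T(M^T\xi)$. By uniqueness of characteristic functions, each of conditions 2–4 is equivalent to

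$$\hat\mu(\xi v^T)=e^{-\|\xi\|^2\|v\|^2/2}\qquad\text{for all }\xi,v.\tag{5.1}$$

By Fubini's theorem, the right side of (2.1) equals $\int f_2(x)\,\mathbb Ef_1(\theta\tilde x+\sigma M\tilde x)\,dx$. Hence condition 2 implies condition 1.

Conversely, assume (2.1) for all $f_2$ supported in a nonempty open set $\Omega$. Take $\theta=0$ and $\sigma=1$. The function $x\mapsto\mathbb Ef_1(M\tilde x)$ is continuous, so it agrees on $\Omega$ with its counterpart under $\gamma$. Since $f_1$ is arbitrary, (5.1) holds on the open set where $v=t\tilde x$ with $t>0$ and $x\in\Omega$.

These vectors $v$ span $\mathbb R^m$. Each entry of $M$ is therefore a finite linear combination of Gaussian variables, and has all exponential moments by Hölder's inequality. Thus $\hat\mu$ is real analytic, and (5.1) holds everywhere. □

**Proof of Proposition 2** Suppose a subspace of dimension $d$ carries an exact smoother. The entries of $M$ are standard normal, so its covariance exists. The covariance has rank at most $d$, and can be written as $\sum_{l=1}^dC_l\otimes C_l$ with $C_l\in\Theta$. Then

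$$\sum_{l=1}^d(\xi^TC_lv)^2=\mathbb E(\xi^TMv)^2=\|\xi\|^2\|v\|^2 .$$

So the matrices $C_l$ define a normed bilinear map into $\mathbb R^d$. Conversely, given such matrices, $M=\sum_lu_lC_l$ with $u\sim\mathcal N(0,I_d)$ satisfies (5.1). □

### 5.2 The Least Dimension

**Proof of Lemma 3** Let $a_1,a_2$ and $b_1,b_2$ be orthonormal left and right singular vectors of $K$ for its two largest singular values $s_1,s_2$. For a matrix $Z$, put $Z_{jk}\triangleq a_j^TZb_k$. The polynomial

$$q(Z)\triangleq\frac{Z_{11}Z_{22}-Z_{12}Z_{21}}{s_1s_2}$$

vanishes when $\operatorname{rank}Z\le1$. Define

$$p(Y)\triangleq1-q(K+Y)=-\frac{Y_{11}}{s_1}-\frac{Y_{22}}{s_2}-\frac{Y_{11}Y_{22}-Y_{12}Y_{21}}{s_1s_2},$$

and set $E_K\triangleq e^{i\langle K,\cdot\rangle}\,p(-i\nabla)^J\psi$. Then

$$\hat E_K(Z)=\big(1-q(Z)\big)^J\,\hat\psi(Z-K),$$

which equals $\hat\psi(Z-K)$ when $\operatorname{rank}Z\le1$.

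The operator $p(-i\nabla)$ is a sum of four derivatives of order one or two along unit directions. Each coefficient has modulus at most $1/s_2$. This gives the bound, with $C$ depending only on $\psi$ and $J$. □

**Proof of Lemma 4** For $t\ge1$, define the dilate $\nu_t$ by $\int\psi\,d\nu_t\triangleq t^{-\dim W}\int\psi(M/t)\,d\nu(M)$. It satisfies (3.1) with $tK_\iota$ in place of $K_\iota$.

Let $\phi$ be continuous, integrable and strictly positive on $W$. Choose $\psi\in C_c^\infty(W)$ with $0\le\psi<\phi$ and $\int\psi\ge\frac23\int\phi$. By Lemma 3, the series $\sum_\iota c_\iota E_{tK_\iota}$ converges uniformly. Its sum $E$ is continuous, is supported in $\operatorname{supp}\psi$, and satisfies $\|E\|_\infty=O(t^{-J})$. Applying (3.1) for $\nu_t$ to the functions $\psi e^{-i\langle Z,\cdot\rangle}$ gives

$$\psi\nu_t\simeq\psi+E .$$

Complex conjugation preserves $\simeq$, so we may replace $E$ by its real part.

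The function $\phi-\psi$ has a positive minimum on $\operatorname{supp}\psi$. Hence, for large $t$, the continuous function $\phi'\triangleq\phi-\psi-E$ is strictly positive, and

$$\phi\simeq\psi\nu_t+\phi',\qquad\int\phi'\le\tfrac12\int\phi .$$

Start from the density of $\gamma$ and repeat this step on the remainder. After $k$ steps,

$$\gamma\simeq\sum_{j=1}^k\psi_j\nu_{t_j}+\phi_k,\qquad\phi_k>0,\qquad\int\phi_k\le2^{-k}.$$

Evaluation at $Z=0$ shows that the positive measure $\mu\triangleq\sum_j\psi_j\nu_{t_j}$ has mass one. The partial sums converge to it in total variation, so $\mu\simeq\gamma$. □

**Proof of Lemma 5** By Dirichlet's theorem, choose a prime $\ell\equiv1\pmod{2m}$ and a prime $p$ that is a primitive root modulo $\ell$. Let $\mathbb F$ be the subfield of degree $m$ of the $\ell$-th cyclotomic field. It is totally real because $(\ell-1)/m$ is even. Its Galois group is cyclic, with generator $g$. Let $\mathcal O$ be its ring of integers. The prime $p$ is inert in the cyclotomic field, hence in $\mathbb F$, so $\mathcal O/p\mathcal O$ is a field.

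Put $\Delta(a)\triangleq\operatorname{diag}(a,ga,\dots,g^{m-1}a)$. Let $H$ have entries $H_{j,j+1}=1$ for $j<m$, $H_{m,1}=p$, and zeros elsewhere. Then $H^m=pI$ and $H\Delta(a)H^{-1}=\Delta(ga)$. For $a_j\in\mathcal O$, define

$$X(a_0,\dots,a_{m-1})\triangleq\sum_{j=0}^{m-1}\Delta(a_j)H^j .$$

The set $\Delta(\mathcal O)$ is a full lattice in the diagonal matrices, and the powers $H^j$ occupy disjoint cyclic diagonals. So the matrices $X$ form a full lattice in $\mathbb R^{m\times m}$. Let $B_1,\dots,B_N$ be a basis of it.

Applying $g$ to the entries of $X$ gives $HXH^{-1}$. Thus $\det X\in\mathcal O$ is fixed by $g$ and is an integer. It remains to show that it is nonzero when $X\neq0$.

Modulo $p$, the matrix $H$ is strictly upper triangular, so $\det X\equiv\prod_jg^ja_0$. This is nonzero if $a_0\notin p\mathcal O$. If $a_0\in p\mathcal O$, we use

$$X(a_0,\dots,a_{m-1})=X(a_1,\dots,a_{m-1},a_0/p)\,H$$

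and pass to the new tuple. A nonzero tuple is not divisible by every power of $p$, so the first case is eventually reached. □

**Proof of Lemma 6** The proof has four steps.

*1. Frequencies.* Let $\beta\triangleq\sum_l\|B_l\|\ge1$ and $R_0\triangleq1$. For $j\ge1$, set

$$Q_j\triangleq2^{nj},\qquad\lambda_j\triangleq3\beta^2\,2^jR_{j-1},\qquad R_j\triangleq\lambda_jQ_j=(3\beta^2)^j\,2^{mj(j+1)/2}.$$

Put $t_{jl}(M)\triangleq\lambda_j\langle B_l,M\rangle$. A *polynomial of level $j$* is a trigonometric polynomial in $t_{j1},\dots,t_{jN}$ of degree at most $Q_j$ in each variable.

The frequencies of such a polynomial are $\lambda_jK$, with $K$ in the lattice of Lemma 5 and $\|K\|\le\beta Q_j$. If $K\ne0$, then $1\le|\det K|\le s_1(K)\,s_2(K)^n$, so $s_2(K)\ge\beta^{-1}2^{-j}$. Therefore

$$\|\lambda_jK\|\le\beta R_j,\qquad s_2(\lambda_jK)\ge3\beta R_{j-1}.$$

Now expand a product of polynomials of distinct levels. Consider a term whose highest nonconstant factor has level $j$. The lower levels contribute a frequency of norm at most $\beta\sum_{1\le k<j}R_k\le2\beta R_{j-1}$. Singular values are 1-Lipschitz, so the total frequency $Z$ of this term satisfies

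$$\|Z\|\ge s_2(Z)\ge R_{j-1}\ge1.\tag{5.2}$$

*2. The measure.* We use the Fejér–Korovkin kernel

$$F_Q(t)\triangleq\frac2{Q+1}\Big|\sum_{k=1}^Q\sin\Big(\frac{\pi k}{Q+1}\Big)e^{ikt}\Big|^2 .$$

It is nonnegative, has degree $Q-1$, and has mean one. The identity $\sin(k+1)\alpha+\sin(k-1)\alpha=2\cos\alpha\sin k\alpha$ shows that $F_Q(t)\cos t$ has mean $\cos\frac\pi{Q+1}$. Define

$$P_j\triangleq\prod_{l=1}^NF_{Q_j}(t_{jl}),\qquad\Pi_j\triangleq P_1\cdots P_j\ge0 .$$

The expansion of $\Pi_j$ consists of that of $\Pi_{j-1}$ and new terms of highest level $j$. There are at most $\prod_{k\le j}(2Q_k)^N\le R_j^N$ new terms, and each coefficient has modulus at most one. Since $R_j/R_{j-1}=2^{O(j)}$ and $R_{j-1}\ge2^{j(j-1)}$,

$$\sum_jR_j^N\,R_{j-1}^{-(N+1)}<\infty .$$

For $\psi\in C_c^\infty$, this estimate, (5.2) and the rapid decay of $\hat\psi$ show that $\int\psi\,\Pi_j\,dM$ converges to an expression of the form (3.1). The limit is a positive functional, so it is given by a locally finite positive measure $\nu$. This measure is admissible with $J=N+1$.

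*3. Concentration.* Fix a strictly positive Schwartz function $\chi$ with integral one, whose Fourier transform is supported in the open unit ball. One is obtained by convolving the squared modulus of a suitable band-limited Schwartz function with a Gaussian.

Let $G_j\triangleq\sum_l(1-\cos t_{jl})\ge0$. The product $G_jP_j$ is a polynomial of level $j$ with constant term $N(1-\cos\frac\pi{Q_j+1})\le5N/Q_j^2$. For $k\ge j$, (5.2) shows that only the product of the constant terms contributes to $\int\chi G_j\Pi_k\,dM$. This integral is therefore at most $5N/Q_j^2$. Insert a smooth cutoff with values in $[0,1]$, let $k\to\infty$, and then let the cutoff increase to one. We obtain

$$\int\chi G_j\,d\nu\le\frac{5N}{Q_j^2}.$$

It follows that $\sum_j(Q_j/j)^2G_j$ is finite $\nu$-almost everywhere. In particular, $G_j(M)=o(j^2/Q_j^2)$ for $\nu$-almost every $M$.

Let $\Lambda$ be the lattice of matrices $M$ with $\langle B_l,M\rangle\in2\pi\mathbb Z$ for all $l$. Since $1-\cos t\ge\frac2{\pi^2}\operatorname{dist}(t,2\pi\mathbb Z)^2$, we get $\operatorname{dist}(\lambda_jM,\Lambda)=o(j/Q_j)$. With $r_j\triangleq j/R_j$, the measure $\nu$ is thus carried by the union of the compact sets

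$$S_k\triangleq\{M:\ \|M\|\le k,\ \operatorname{dist}(M,\lambda_j^{-1}\Lambda)\le r_j\text{ for all }j\ge k\}.$$

*4. Counting.* Fix a nonempty $S_k$. For $j\ge k$, let $\mathcal L_j$ be the finite set of points of $\lambda_j^{-1}\Lambda$ within distance $r_j$ of $S_k$. The closed balls of radius $r_j$ around these points cover $S_k$.

For $j>k$, each point of $\mathcal L_j$ is within $r_j+r_{j-1}\le2r_{j-1}$ of a point of $\mathcal L_{j-1}$. A ball of radius $2r_{j-1}$ contains $O\big((1+\lambda_jr_{j-1})^N\big)=O\big((j2^j)^N\big)$ points of $\lambda_j^{-1}\Lambda$. Consequently,

$$\log_2|\mathcal L_j|\le\tfrac12Nj^2+O(j\log j),\qquad\log_2(1/r_{j-1})=\tfrac12mj^2+O(j).$$

For $r_j\le r<r_{j-1}$, use the cover by $|\mathcal L_j|$ balls. This shows that $S_k$ has upper box dimension at most $N/m=m$. □

**Proof of Theorem 7** By Proposition 1, the first row of $M$ is standard Gaussian on $\mathbb R^m$. Any carrying set therefore projects onto a set of full Lebesgue measure in $\mathbb R^m$, and has Hausdorff dimension at least $m$.

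For the upper bound, apply Lemma 4 to the measure of Lemma 6. This gives a probability measure $\mu\simeq\gamma$ on $\mathbb R^{m\times m}$, carried by countably many dilates of the sets $S_k$. Delete the last row of the random matrix. The resulting law on $\Theta$ has Fourier transform $\hat\mu\big((\xi,0)v^T\big)$ at $\xi v^T$, so it satisfies (5.1). Linear maps do not increase upper box dimension. □

**Proof of Proposition 8** Suppose countably many affine subspaces of dimension at most $d$ carry an exact smoother. One of them, say $M_0+T$, has positive mass. If a nonzero $\xi v^T$ were orthogonal to $T$, the nondegenerate Gaussian variable $\xi^TMv$ would have an atom. Hence the orthogonal projection of $\xi v^T$ onto $T$ is a nonsingular bilinear map, and $d\ge n\#m$.

Conversely, write a nonsingular map into $\mathbb R^d$ as a linear map on $\Theta$ evaluated at $\xi v^T$. Its kernel $U$ contains no rank-one matrix, and $T\triangleq U^\perp$ has dimension at most $d$. If $U=0$, take $\gamma$ itself. Otherwise $n\ge2$, and compactness gives $s_2(K)\ge c\|K\|$ on $U$ for some $c>0$.

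Choose a full lattice $\mathcal K\subset U$ whose nonzero elements have norm at least $1/c$. By Poisson summation, the distribution $\sum_{K\in\mathcal K}e^{i\langle K,\cdot\rangle}$ is a positive multiple of Lebesgue measure on a periodic union of translates of $T$. It is admissible with any $J>\dim U$. Lemma 4 now gives the required smoother.

Finally, multiplication of real polynomials is a nonsingular map $\mathbb R^n\times\mathbb R^{n+1}\to\mathbb R^{2n}$. □

### 5.3 The Least Number of Variables

**Proof of Lemma 9** Denote the density by $w$ and the map by $\Phi$. Choose a Lebesgue point $u_0$ of $w$ at which $w(u_0)>0$ and $\Phi$ is differentiable. For a unit vector $\xi$, put $\Phi_\xi(u)\triangleq\Phi(u)^T\xi$. By Proposition 1, this map sends $w\,du$ to the standard Gaussian on $\mathbb R^m$, whose density is at most one. So there is $c>0$ such that, for small $\epsilon$, every Borel set $V$ containing $\Phi_\xi(\mathcal B(u_0,\epsilon))$ satisfies

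$$\operatorname{vol}_m(V)\ge\int_{\mathcal B(u_0,\epsilon)}w\,du\ge c\,\epsilon^d.\tag{5.3}$$

We can take $V$ to be a ball of radius $O(\epsilon)$. Hence $d\ge m$.

Suppose $d=m$. If $D\Phi_\xi(u_0)$ were singular, we could take $V$ to be the $o(\epsilon)$-neighborhood of an $(m-1)$-dimensional disc of radius $O(\epsilon)$. Its volume is $o(\epsilon^m)$, contradicting (5.3). Thus

$$(\xi,y)\mapsto\big(D\Phi(u_0)y\big)^T\xi$$

is a nonsingular bilinear map $\mathbb R^n\times\mathbb R^m\to\mathbb R^m$. Adams' theorem gives $\rho(m)\ge m-1$.

Write $m=2^ko$ with $o$ odd. If $o\ge3$, then $\rho(m)\le2^k\le m/3<m-1$. If $o=1$ and $k\ge4$, then $\rho(m)\le2k+2<m-1$. Since $m\ge2$, only $m=2,4,8$ remain. □

**Proof of Lemma 10** First suppose that a single compact set of upper box dimension at most $d-1$ carries $\mu$. Put $s\triangleq d-\frac12$. Fix $s/d<\alpha<\alpha'<1$, and let $\kappa\triangleq1/\alpha'>1$. All cubes and intervals below are half open.

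*1. Coding.* At most $C2^{sj}$ dyadic cubes $Q\subset\mathbb R^D$ of side $2^{-j}$ have positive mass. Assign to each an interval $I_Q$ of length $\mu(Q)$. Arrange that the intervals of each generation $j\ge0$ partition $[0,1)$, and that the intervals of the children of $Q$ partition $I_Q$.

Each $t\in[0,1)$ then determines nested cubes whose closures meet in one point $X(t)$. Replacing $X(t)$ by a corner of its cube of generation $j$ gives step functions. They converge uniformly to $X$, and their laws converge weakly to $\mu$. So $X$ sends Lebesgue measure to $\mu$.

Let $\omega:[0,1)^d\to[0,1)$ interleave binary digits, using expansions that do not end in repeating ones. This map preserves Lebesgue measure. It sends each dyadic cube of side $2^{-l}$ into its own dyadic interval of length $2^{-dl}$. The bounded Borel map $Y\triangleq X\circ\omega$ therefore sends Lebesgue measure to $\mu$.

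*2. Regularity.* Given $j$, let $l\triangleq\lceil\alpha j\rceil$ and consider the dyadic cube of side $2^{-l}$ that contains $u$. Call $u$ *$j$-bad* in either of two cases:

- the interval of this cube is not contained in a single $I_Q$ of generation $j$;
- $u$ is within distance $2^{-\alpha'j}$ of the boundary of this cube.

The $j$-bad points have measure at most $C2^{sj-dl}+2d\,2^{l-\alpha'j}$, which is summable in $j$. Let $A_k$ be the set of points that are not $j$-bad for any $j\ge k$. By the Borel–Cantelli lemma, the increasing sets $A_k$ cover almost all of $[0,1)^d$.

Take $u,u'\in A_k$ with $0<\|u-u'\|^\kappa\le2^{-k}$. Choose $j\ge k$ with $2^{-j-1}<\|u-u'\|^\kappa\le2^{-j}$. Since $u$ is not $j$-bad, both points lie in the same cube of side $2^{-l}$. Moreover, $\omega(u)$ and $\omega(u')$ lie in the same $I_Q$ of generation $j$. Hence

$$\|Y(u)-Y(u')\|\le\sqrt D\,2^{-j}\le2\sqrt D\,\|u-u'\|^\kappa .$$

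As $Y$ is bounded, an inequality of this form holds on all of $A_k$, with a constant depending on $k$.

*3. Assembly.* A general $\mu$ in the lemma is a countable mixture of measures of the kind just treated, and the same $\kappa$ serves for all of them. Splitting the unit cube for each into the successive differences of its sets $A_k$, we can write

$$\mu=\sum_ic_i\,(Y_i)_*\big(du|_{U_i}\big),\qquad c_i>0 .$$

Here each $U_i\subset\mathbb R^d$ is a bounded Borel set, and each $Y_i$ is bounded and $\kappa$-Hölder on $U_i$.

Dilating $U_i$ and adjusting $c_i$ makes each Hölder constant at most one. Next translate the sets, one after another, so that

$$\operatorname{dist}(U_i,U_{i'})\ge1+\sup\|Y_i\|+\sup\|Y_{i'}\|\qquad(i\ne i').$$

The maps $Y_i$ combine into one map $\Phi$ on $\bigcup_iU_i$ with $\|\Phi(u)-\Phi(u')\|\le\|u-u'\|^\kappa$. It extends to the closure with the same inequality.

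We now use Whitney's extension theorem [18] with zero prescribed derivative. It states that a map on a closed set extends to a $C^1$ map on $\mathbb R^d$ if $\|\Phi(u)-\Phi(u')\|=o(\|u-u'\|)$ uniformly as $\|u-u'\|\to0$. This holds because $\kappa>1$. The extension sends the probability density $w\triangleq\sum_ic_i\mathbf 1_{U_i}$ to $\mu$. □

**Proof of Theorem 11** Lemma 9 gives the lower bounds for both classes of maps. Theorem 7 and Lemma 10 give an exact smoother that uses $n+2$ variables, for every $n$.

Restricting complex, quaternion and octonion multiplication gives normed maps $\mathbb R^n\times\mathbb R^{n+1}\to\mathbb R^d$ for

$$(n,d)=(1,2),\ (2,4),\ (3,4),\ (6,8),\ (7,8).$$

Proposition 2 turns these into Gaussian exact smoothers with linear $\Phi$. They meet the lower bound in all five cases. □

## 6 Conclusion & Future Directions

The smoothed affine objective is defined by a convolution in $n(n+1)$ variables. We showed that $n+2$ variables always reproduce it, and that $n+1$ suffice exactly when $n=1,3,7$. In terms of Hausdorff dimension these exceptions disappear, and the answer is always $n+1$.

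Two questions remain. First, outside $n\in\{1,2,3,6,7\}$ our optimal weight $w$ is only measurable, so the construction does not supply a fast quadrature rule. We have not determined the optimum when $\Phi$ and $w$ must both be smooth. Placing the pieces of Proposition 8 far apart in $\mathbb R^d$ shows that it is at most $n\#(n+1)$, and Theorem 11 bounds it from below.

Second, we have treated only the affine kernel. The homography model of [1] holds one matrix entry fixed. This changes the prescribed projections, and its least dimension is left open.
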